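\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\s}{\sigma}
\newcommand{\tn}{\tilde\nu}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The Sharp Scale of Chaos in the Sherrington--Kirkpatrick Model with a Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the field of the Sherrington--Kirkpatrick model must be moved before its equilibrium states are replaced by unrelated ones. For a Gaussian site field, at every positive temperature, the overlap between two copies of a sample at field strengths $h$ and $h'$ deviates from its mean by a fixed amount with probability at most $Ce^{-cN(h-h')^2}$. This holds for all $N$ and all $h,h'$ in a compact subset of $(0,\infty)$. When replica symmetry is broken, a lower bound of the same form holds for small deviations and large $N$. Chaos then sets in exactly at the scale $N^{-1/2}$ conjectured by Young, Bray and Moore, and the response to a field step $\delta$ is self-averaging if and only if $\delta\sqrt N\to\infty$. The same tail bounds hold for changes of temperature at fixed $\beta h$, provided $h>1/2$. For a uniform field we prove a weaker statement: at every scale $N^{-1/2}\ll\delta\ll1$, the thermal fluctuations of the cross overlap vanish for a positive fraction of the fields in any compact interval of $(0,\infty)$.
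\end{abstract}

\section{Introduction}

The Gibbs measure of a mean-field spin glass at low temperature is shared among many states with nearly equal free energies. A small change of field or temperature favours some of them over others. The chaos problem asks whether the states that dominate after the change have anything in common with those that dominated before, and how large the change must be for this memory to be lost.

Rizzo and Yoshino \cite{RY}, following Krzakala and Martin \cite{KM}, approached the problem through level crossings of TAP states. They argued that a small fixed field step $\delta$ makes the old equilibrium states worse than the new ones by a free energy of order $N\delta^2$. At the other extreme, Young, Bray and Moore \cite{YBM} conjectured that individual crossings are $N^{-1/2}$ apart and produce the steps seen in the magnetization of small samples \cite{YK}. The discussion in \cite{RY} leaves two matters open. One is the link between level crossing and chaos under full replica symmetry breaking (RSB), where the states are marginal and may not be continued. The other is the range of scales between $N^{-1/2}$ and $1$. The microscopic steps were later studied by non-rigorous methods in \cite{YR,LMW}.

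On the rigorous side, chaos is best understood when the perturbation brings in independent randomness \cite{Cha,C13,CP,C14}. Changing the strength of a given field, or the temperature, brings in none. Temperature chaos was proved by Panchenko \cite{P16} for generic even mixtures, and by Aronow and Lopatto \cite{AL} for the zero-field Sherrington--Kirkpatrick (SK) model. Both theorems concern two fixed temperatures and give no scale.

Here we treat all scales at once for the SK model in a nonzero Gaussian field. We show that the cost of avoiding chaos is of order $N\delta^2$ for every $\delta$ between $N^{-1/2}$ and $1$. The Hamiltonian is not perturbed, and there is no average over the temperature or the field strength.

The mechanism does not require following TAP states. A magnetized sample feels a random field from two sources: the applied field, of strength $h$, and the couplings acting on the magnetization $m$. If two systems have different ratios $m/h$, some combination of the two sources acts on one system only. It then plays the role of an independent perturbation. We prove that $m/h$ decreases in $h$ at a rate bounded away from zero, uniformly in $N$.

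Coupled Ghirlanda--Guerra identities were introduced into the chaos problem by Chen and Panchenko \cite{CP}. We need such identities with error $N^{-1/2}$, and conditionally on rare events. Small values of the cross overlap are handled by a bound of Chen \cite{C14}, as in \cite{P16}.

In section 2 we define the model and state the results. In section 3 we prove them for the Gaussian field, and in section 4 we treat the uniform field. We then discuss what remains open. Two computations are deferred to the appendices.

\section{Susceptibility and the Two Field Scales}

Let $J_{ij}=J_{ji}=g_{ij}/\sqrt N$ for $i<j$ and $J_{ii}=0$. The $g_{ij}$ and the site fields $\eta_i$ are independent standard Gaussians. For $\s\in\{-1,1\}^N$ and $\theta=(\beta,h)$ put
\[
H(\s)=\tfrac12\,\s\cdot J\s,\qquad M(\s)=\eta\cdot\s,\qquad G_\theta(\s)\propto e^{\beta(H(\s)+hM(\s))}.
\]
Given the disorder, let $\s^1,\s^2,\dots$ be sampled from $G_\theta$ and $\tau^1,\tau^2,\dots$ from $G_{\theta'}$, all independently. We write $\av\cdot$ and $\av\cdot'$ for the Gibbs averages, and $\nu=\nu_{\theta,\theta'}$ for the joint law of the disorder and the replicas. For any two vectors, $R(v,w)=v\cdot w/N$. Parameters range over a fixed compact rectangle $\mathcal K\subset(0,\infty)^2$. Constants $c,C>0$ may depend on $\mathcal K$ but never on $N$.

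Let $\mu_\theta$ be the Parisi measure, that is, the unique minimizer in the Parisi formula \cite{T,P,AC}, and let $q_0(\theta)=\min\operatorname{supp}\mu_\theta$. We say that $\theta$ is in the \emph{RSB phase} if $\mu_\theta$ is not a point mass. For each $h$ this is the case at all large $\beta$ (see appendix B). Chaos is measured by
\[
P_N(\theta,\theta';\epsilon)=\nu\big(|R(\s^1,\tau^1)-u_N|\ge\epsilon\big),\qquad u_N=\nu R(\s^1,\tau^1).
\]

\begin{theorem}\label{field}
\textup{(a)} For every $\epsilon>0$ there are $c,C$ such that, for all $N$ and all $\theta=(\beta,h)$ and $\theta'=(\beta,h')$ in $\mathcal K$,
\[
P_N(\theta,\theta';\epsilon)\le Ce^{-cN(h-h')^2}.
\]
\textup{(b)} Fix $\theta$ in the RSB phase and let $\epsilon>0$ be small enough. There are $c,C$ such that, for all large $N$ and all $\theta'\in\mathcal K$,
\[
P_N(\theta,\theta';\epsilon)\ge c\,e^{-CN|\theta-\theta'|^2}.
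\]
\textup{(c)} Fix $\theta$ and let $\theta'=(\beta,h+\delta_N)$ with $\delta_N\to0$. If $|\delta_N|\sqrt N\to\infty$, then $R(\s^1,\tau^1)\to q_0(\theta)$ in probability. If $\delta_N\sqrt N\to0$, then its law tends to $\mu_\theta$.
\end{theorem}

The argument of \cite{YBM,RY} starts from a puzzle about the susceptibility. Let $m_J(h)=\av M/N$ and
\[
\chi_J(\delta)=\frac{m_J(h+\delta)-m_J(h)}{\delta},\qquad \chi_J(0)=\frac\beta N\big(\av{M^2}-\av M^2\big).
\]
The first quantity is self-averaging for fixed $\delta>0$. According to the replica method, the second is not. We locate the change exactly.

\begin{theorem}\label{response}
Fix $\theta$ and let $0\le\delta_N\le1$. If $\delta_N>0$, then $\Var\chi_J(\delta_N)\le C/(N\delta_N^2)$. If $\theta$ is in the RSB phase and $\delta_N\sqrt N$ is bounded, then $\liminf_N\Var\chi_J(\delta_N)>0$.
\end{theorem}

Both theorems come from a criterion that applies to any pair of parameters. Put $\overline q=\nu R(\s^1,\s^2)$ and
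\begin{equation}\label{alpha}
\alpha(\theta)=\beta(1-\overline q)=\frac{\E\, m_J(h)}{h}.
\end{equation}
The second equality is Gaussian integration by parts. Note that $\alpha$ depends on $N$. It is the expression that gives the total zero-field susceptibility in \cite{RY}.

\begin{theorem}\label{general}
\textup{(a)} For every $\epsilon>0$ there are $c,C$ such that, for all $N$ and all $\theta,\theta'\in\mathcal K$,
\[
P_N(\theta,\theta';\epsilon)\le Ce^{-cN(\alpha(\theta)-\alpha(\theta'))^2}.
\]
If $\theta_N$ and $\theta'_N$ have a common limit $\theta$ and $\sqrt N|\alpha(\theta_N)-\alpha(\theta_N')|\to\infty$, then $u_N\to q_0(\theta)$.

\textup{(b)} Suppose that $h>1/2$ throughout $\mathcal K$. Then $P_N(\theta,\theta';\epsilon)\le Ce^{-cN(\beta-\beta')^2}$ whenever $\beta h=\beta'h'$.
\end{theorem}

In the RSB phase, the exponent in part (b) is sharp by Theorem \ref{field}(b).

The conjecture of \cite{YBM} was made for a uniform field, $\eta_i\equiv1$. In that model let $m(h)$ be the limit in probability of $m_J(h)$.

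\begin{theorem}\label{uniform}
Let $\eta_i\equiv1$. Fix $\beta>0$ and $0<h_1<h_2$, and let $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$. Let $V_J(h)$ be the variance of $R(\s,\tau)$ under $G_{\beta,h}\otimes G_{\beta,h+\delta_N}$. For every $\epsilon>0$, with probability tending to one,
\[
\int_{h_1}^{h_2}\mathbf 1\{V_J(h)>\epsilon\}\,\frac{dh}{h}\le\log\frac{m(h_2)}{m(h_1)}+\epsilon .
\]
Moreover $m(h_2)/m(h_1)<h_2/h_1$. Hence $V_J(h)\le\epsilon$ on a fraction of $[h_1,h_2]$ that is bounded below independently of $\epsilon$.
\end{theorem}

\section{Level Crossings at All Scales}

\paragraph{Concentration.}
Write $x=(g,\eta)$ for the disorder and $\nabla$ for the gradient in $x$. Given finitely many replicas, $x$ has density proportional to $e^{-|x|^2/2-\mathcal U(x)}$. Here $\mathcal U$ is a sum of log-partition functions and a linear function, so it is convex. Such a law satisfies the Poincar\'e and logarithmic Sobolev inequalities of the standard Gaussian measure \cite{BGL}. In particular \cite{AS},
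\begin{equation}\label{poinc}
\Var F\le\E|\nabla F|^2,\qquad \|F-\E F\|_p\le\sqrt p\,\|\nabla F\|_p\quad(p\ge2).
\end{equation}

For $\varsigma\in\{-1,1\}^N$, the gauge transformation multiplies $J_{ij}$ by $\varsigma_i\varsigma_j$, and multiplies $\eta_i$ and the $i$th spin of every replica by $\varsigma_i$. It preserves $\nu$. Let $\Xi=1+\|J\|+|\eta|/\sqrt N$, so that $\|\Xi^2\|_p\le C$ for $p\le N$. An \emph{observable} is a gauge-invariant function $Y(x,\s)$, smooth in $x$, with $|\nabla Y|\le C\Xi^2/\sqrt N$. Examples are $H/N$ and $M/N$.

\begin{lemma}\label{conc}
Let $Y$ be an observable, evaluated at any replica. Then $\|Y-\nu Y\|_p\le C\sqrt{p/N}$ for $2\le p\le N$, and $\nu Y$ is Lipschitz in the parameters, uniformly in $N$. If $\nu(\mathcal E)=e^{-T}$ with $T\le N-2$, then
\[
\nu\big(|Y-\nu Y|\;\big|\;\mathcal E\big)\le C\sqrt{(2+T)/N}.
\]
\end{lemma}

\begin{proof}
By gauge invariance, $\nu(Y\mid\s)$ does not depend on $\s$. The first bound follows from (\ref{poinc}) applied conditionally on $\s$. The derivatives of $\nu Y$ are linear combinations of the averaged Gibbs covariances of $Y$ with $H$ and $M$. These are bounded by the case $p=2$. The last bound is H\"older's inequality with $p=2+T$.
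\end{proof}

We also need a cavity estimate. Let $z=J\s$, and let $\av\cdot_0$ be the Gibbs average with site $1$ removed. It is independent of $\eta_1$ and of the first row of $J$. Then
\begin{equation}\label{cavity}
\av{\s_1}=\tanh(\beta h\eta_1+W),\qquad \E e^{k|W|}+\nu e^{k|z_1|}\le C_k\quad\text{for all }k,
\end{equation}
where $e^{2W}=\av{e^{\beta z_1}}_0/\av{e^{-\beta z_1}}_0$. The variable $W$ is symmetric and independent of $\eta_1$. The moment bounds follow from Jensen's inequality and $e^{-|a|}\le\cosh(a+y)/\cosh y\le e^{|a|}$.

\paragraph{The ratio $m/h$ is strictly monotone.}
The inequality $\partial_h\alpha\le0$ says that the free energy is concave in $h^2$. This is known; see for example \cite[eq.~(27)]{OneD}. We need a gap that is uniform in $N$.

\begin{lemma}\label{mono}
On $\mathcal K$ we have $\partial_h\alpha\le-c$ and $1-\overline q\ge c$. Along a curve on which $\beta h$ is constant, $d\alpha/d\beta\ge(1-\overline q)(1-\frac1{2h})$.
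\end{lemma}

\begin{proof}
By (\ref{cavity}), $1-\overline q=\E\cosh^{-2}(\beta h\eta_1+W)\ge c$.

For gauge-invariant $Y$ let $\Delta Y=Y(x,\s^1)-Y(x,\s^2)$. The gauge transformation $\varsigma_i=\s^1_i\s_i^2$ exchanges the two replicas, so $\nu(\Delta Y\mid\s^1,\s^2)=0$. By (\ref{poinc}), the form
\[
\mathcal B(Y,Z)=\frac1{2N}\,\nu\big(\nabla\Delta Y\cdot\nabla\Delta Z-\Delta Y\,\Delta Z\big)
\]
is therefore positive semidefinite on gauge-invariant functions. By (\ref{alpha}),
\[
\beta\,\mathcal B(M,M)=\alpha-\E\chi_J(0)=-h\,\partial_h\alpha .
\]

Let $\pi_i=e^{-2\beta\s_i(z_i+h\eta_i)}$. For every $F$ we have $\av{F\pi_i}=\av{F(\s^{(i)})}$, where $\s^{(i)}$ is $\s$ with spin $i$ flipped. Put $S=\sum_i\eta_i\s_i(1+\pi_i)$. Then $\av S=0$ and $\av{MS}=2|\eta|^2$. Also $\partial_{\eta_i}S=\s_i(1+\pi_i)-2\beta h\eta_i\pi_i$, whose Gibbs covariance with $\s_i$ is $2+4\beta h\eta_i\av{\s_i}$. Hence
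\[
\mathcal B(M,S)=4\beta h\,\E m_J(h)=4\beta h^2\alpha\ge c .
\]
On the other hand $|\nabla S|^2\le C\sum_i(1+\eta_i^2)(1+\pi_i^2)$, so $\mathcal B(S,S)\le C$ by (\ref{cavity}). The Cauchy--Schwarz inequality gives $\mathcal B(M,M)\ge c$.

Finally, let $A$ be the averaged Gibbs covariance matrix of $(H,M)$, divided by $N$. Positivity of $\mathcal B$ gives
\[
0\le A\le\operatorname{diag}\Big(\tfrac12\nu\big(1-R(\s^1,\s^2)^2\big),\,1-\overline q\Big)\le(1-\overline q)I .
\]
Thus $|A_{12}|\le(1-\overline q)/2$. Writing $\alpha=\beta\,\E m_J/(\beta h)$ and holding $\beta h$ fixed, we get $d\alpha/d\beta=1-\overline q+A_{12}/h$.
\end{proof}

\paragraph{Separating the two systems.}
Fix $n,n'\ge1$. For a function $F$ of one configuration put
\[
DF=\sum_{b\le n}F(\s^b)-nF(\s^{n+1}),\qquad D'F=\sum_{b\le n'}F(\tau^b)-n'F(\tau^{n'+1}).
\]
Let $v,w$ be vectors that depend on the \emph{listed} replicas $\s^1,\dots,\s^n,\tau^1,\dots,\tau^{n'}$, and smoothly on $x$ with moderate growth. Gaussian integration by parts gives
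\begin{align}
\nu\Big(R(\eta,w)-\frac1N\sum_i\partial_{\eta_i}w_i\Big)&=\nu\big((\beta hD+\beta'h'D')R(w,\cdot)\big),\label{ibpF}\\
\nu\Big(R(v,Jw)-\frac1{N^2}\sum_{i\ne j}\partial_{J_{ij}}(v_iw_j)\Big)&=\nu\big((\beta D+\beta'D')[R(v,\cdot)R(w,\cdot)]\big).\label{ibpJ}
\end{align}
The terms $i=j$ do not contribute on the right of (\ref{ibpJ}), because $D$ and $D'$ annihilate constants.

A \emph{local vector} of a replica $\s$ has entries $w_i=\phi(\s_i,\eta_i,z_i)$, where $z=J\s$. Here $\phi$ is bounded, has bounded first and second derivatives, and changes sign when all three arguments do. It may be complex. For example, $w=\s$ is local.

When $w$ is local and $v=\eta$, the integrands on the left of (\ref{ibpF}) and (\ref{ibpJ}) are observables, which we call $Y_w$ and $Z_w$. The gradient bounds follow from the chain rule and $|\nabla(a\cdot Jb)|\le\sqrt{2/N}\,|a||b|$ for fixed vectors $a,b$. Taking $w$ at $\s^1$, define
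\begin{equation}\label{cw}
c_w=\nu\big(R(w,\s^1)-R(w,\s^2)\big)=\frac{\nu Y_w}{\beta h}.
\end{equation}
We abbreviate $\alpha=\alpha(\theta)$, $\alpha'=\alpha(\theta')$ and $K=\sqrt N|\alpha-\alpha'|$.

\begin{lemma}\label{sep}
Let $\mathcal E$ be an event determined by $(\s^1,\tau^1)$, with $\nu(\mathcal E)=e^{-T}$ and $T\le N-2$. Put $\tn=\nu(\cdot\mid\mathcal E)$. Let $w$ be a local vector of $\s^a$ with $a\le n$, and let $f$ be a function of the listed replicas with $|f|\le1$. Then
\[
\big|\tn\big(fDR(w,\cdot)\big)-c_w\tn f\big|+\big|\tn\big(fD'R(w,\cdot)\big)\big|\le\frac{C\sqrt{2+T}}{K}.
\]
The same holds with the two systems exchanged.
\end{lemma}

\begin{proof}
Call the two expressions inside the absolute values $X$ and $X'$, and let $e_N=\sqrt{(2+T)/N}$. Apply (\ref{ibpF}) to $f\mathbf 1_{\mathcal E}w$. By Lemma \ref{conc} we may replace $Y_w$ by its mean, and so
\[
\beta hX+\beta'h'X'=O(e_N).
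\]
Next apply (\ref{ibpJ}) to $v=\eta$ and $f\mathbf 1_{\mathcal E}w$. By Lemma \ref{conc} we may replace $Z_w$, $R(\eta,\s^b)$ and $R(\eta,\tau^b)$ by their means $\nu Z_w$, $h\alpha$ and $h'\alpha'$. The same computation with $f=1$ and no conditioning gives $\nu Z_w=\beta h\alpha c_w+O(N^{-1/2})$. Therefore
\[
\alpha\,\beta hX+\alpha'\beta'h'X'=O(e_N).
\]
Solving the two equations gives $X,X'=O(e_N/|\alpha-\alpha'|)$.
\end{proof}

\paragraph{The tail bound.}
We use two further facts. The first says that conditioning on a moderately rare event does not alter the overlap structure within each system. It is proved in appendix A.

\begin{proposition}\label{GG}
Consider a sequence with $N\to\infty$, $\theta\to\theta_\infty$, $\theta'\to\theta'_\infty$ and $K\to\infty$. Let $\tn$ be as in Lemma \ref{sep}, with $T=o(K^2)$. Suppose that under $\tn$ all the overlaps $R(\s^a,\tau^b)$ converge in probability to one constant. Then for $a\le n$ and continuous $\phi$, uniformly over functions $|f|\le1$ of the listed replicas,
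\begin{equation}\label{GGeq}
\tn\big(fD\phi(R(\s^a,\cdot))\big)=\Big(\phi(1)-\int\phi\,d\mu_{\theta_\infty}\Big)\tn f+o(1).
\end{equation}
The same holds for the second system. Also, for a single system with $\theta$ fixed and no conditioning, the law of $R(\s^1,\s^2)$ tends to $\mu_\theta$.
\end{proposition}

The second is due to Chen \cite{C14}. Its proof is recalled in appendix B.

\begin{proposition}\label{small}
Let $\theta\to\theta_\infty$ and $\theta'\to\theta_\infty'$, and put $r_0=\sqrt{q_0(\theta_\infty)q_0(\theta'_\infty)}$. There is $u\in[-r_0,r_0]$ such that every $r\in[-r_0,r_0]\setminus\{u\}$ has a neighbourhood in which $R(\s^1,\tau^1)$ lies with probability at most $e^{-cN}$, for some $c>0$ and all large $N$. If $\theta_\infty=\theta'_\infty$, then $u=q_0(\theta_\infty)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{general}]
Take any sequence with $K\to\infty$, $\theta\to\theta_\infty$ and $\theta'\to\theta'_\infty$. Since $K^2\le CN$, we have $N\to\infty$. We claim that for each $\epsilon>0$ there is $c>0$ such that eventually
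\begin{equation}\label{claim}
\nu\big(|R(\s^1,\tau^1)-u|\ge\epsilon\big)\le e^{-cK^2}.
\end{equation}
This gives $u_N\to u$, and it implies part (a). Indeed, if the bound in (a) failed, there would be a sequence, indexed by $j$, with $P_N>je^{-K^2/j}$. This forces $K\to\infty$, and a convergent subsequence would contradict (\ref{claim}). Part (b) follows from (a) and Lemma \ref{mono}.

Let $\mathcal R$ be the set of $r\in[-1,1]$ such that, for every $\kappa>0$,
\[
\liminf\frac1{K^2}\log\frac1{\nu(|R(\s^1,\tau^1)-r|<\kappa)}=0 .
\]
This set is closed. By compactness, $R(\s^1,\tau^1)$ lies in any given closed set disjoint from $\mathcal R$ with probability eventually at most $e^{-cK^2}$. In particular $\mathcal R$ is not empty, and it suffices to show that $\mathcal R\subset\{u\}$.

Let $r$ be the largest point of $\mathcal R$. Along a subsequence we can choose $\kappa_N\to0$ such that
\[
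\mathcal E=\{|R(\s^1,\tau^1)-r|<\kappa_N\}
\]
has probability $e^{-T}$ with $T=o(K^2)$. By the maximality of $r$,
\begin{equation}\label{oneside}
\tn\big(R(\s^a,\tau^b)\ge r+\kappa\big)\le e^{T-cK^2}\to0\qquad\text{for all }a,b\text{ and }\kappa>0 .
\end{equation}

Apply Lemma \ref{sep} with $f=1$, $w=\s^1$ and $n=n'=1$. Then apply it with the systems exchanged, $w=\tau^2$, $n=1$ and $n'=2$. We obtain
\[
\tn R(\s^1,\tau^2)=\tn R(\s^1,\tau^1)+o(1),\qquad \tn R(\s^2,\tau^2)=\tn R(\s^1,\tau^2)+o(1).
\]
The pair $(\s^2,\tau^1)$ is treated symmetrically, and in each system the replicas with index at least $2$ are exchangeable. Hence every cross overlap has $\tn$-mean tending to $r$. By (\ref{oneside}), every cross overlap tends to $r$ in probability.

Proposition \ref{GG} now applies. Pass to a limit in law of the array of all overlaps. In the limit, (\ref{GGeq}) is an equality of measures, so it holds for bounded measurable $f$ and $\phi$.

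Fix $q>q_0(\theta_\infty)$ and $q'>q_0(\theta'_\infty)$. Let $A_{n,n'}$ be the event that distinct replicas among $\s^1,\dots,\s^n$ have overlaps at most $q$, and distinct replicas among $\tau^1,\dots,\tau^{n'}$ have overlaps at most $q'$. By (\ref{GGeq}), for each $a\le n$,
\[
\mathbb P\big(A_{n,n'},\,R(\s^a,\s^{n+1})>q\big)=\frac1n\,\mu_{\theta_\infty}((q,1])\,\mathbb P(A_{n,n'}).
\]
Summing over $a$ gives $\mathbb P(A_{n+1,n'})\ge\mu_{\theta_\infty}([0,q])\,\mathbb P(A_{n,n'})$. The same argument applies to $n'$, so $\mathbb P(A_{n,n})>0$ for every $n$. On this event, the Cauchy--Schwarz inequality for the barycentres of the two groups gives
\[
r^2\le(q+1/n)(q'+1/n).
\]
Thus $|r|\le r_0$.

The same reasoning applies to the smallest point of $\mathcal R$, with (\ref{oneside}) reversed. So $\mathcal R\subset[-r_0,r_0]$. Since $K^2\le CN$, Proposition \ref{small} excludes every point other than $u$.
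\end{proof}

\begin{proof}[Proof of Theorem \ref{field}]
Part (a) and the first assertion of (c) follow from Theorem \ref{general}(a) and Lemma \ref{mono}.

In the variables $(\beta,\beta h)$, the Hessian of the mean log-partition function is the matrix $NA\le NI$ from the proof of Lemma \ref{mono}. The relative entropy therefore satisfies
\begin{equation}\label{KL}
\E\,\mathrm{KL}(G_\theta\,|\,G_{\theta'})\le CN|\theta-\theta'|^2 .
\end{equation}
With Pinsker's inequality and the last assertion of Proposition \ref{GG}, this completes (c).

For (b), let $4\epsilon$ be smaller than the diameter of $\operatorname{supp}\mu_\theta$. There is $p>0$ such that, for large $N$ and every real $y$, the event $|R(\s^1,\tau^1)-y|\ge\epsilon$ has probability at least $p$ under $\nu_{\theta,\theta}$. Take $y=u_N$. Applied to this event, (\ref{KL}) and the data processing inequality give
\[
p\log(1/P_N)\le\log2+CN|\theta-\theta'|^2 .\qedhere
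\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{response}]
Lemma \ref{conc} gives $\Var m_J\le C/N$, which proves the upper bound.

Suppose that the second assertion fails. Along a subsequence, $\delta_N\sqrt N\to t\ge0$ and $\chi_J(\delta_N)$ tends in probability to a constant $\chi$. Put $\tilde M=\beta(M-\nu M)/\sqrt N$ and
\[
\Lambda_N(s,\lambda)=\log\av{e^{s\tilde M(\s)+\lambda R(\s^1,\s)}},
\]
where the average is over $\s$ only. Since $|\nabla M|=\sqrt N$, (\ref{poinc}) bounds all exponential moments of $\tilde M$. Along a further subsequence, $\Lambda_N$ therefore converges in law, locally uniformly with all its derivatives, to a random smooth function $\Lambda$.

Fix $s$ and $\lambda$, and replace $\eta$ by
\[
\eta^*=\Big(1+\frac s{h\sqrt N}\Big)\Big(\eta+\frac{\lambda\s^1}{\beta hN}\Big).
\]
The shift changes the joint density of $(x,\s^1)$ by a factor $e^{O(\Xi)}$. The dilation maps the Gaussian law to a contiguous one. Hence the law of $(g,\eta^*)$ is contiguous to that of $(g,\eta)$, and the response $\chi^*_J(\delta_N)$ computed with $\eta^*$ also tends to $\chi$. Substituting $\eta^*$ in the Gibbs weights gives
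\[
\beta\chi^*_J(\delta_N)=\int_0^1\partial_s^2\Lambda_N(s+yt,\lambda)\,dy+o(1)\quad\text{in probability}.
\]
So, almost surely, $\int_0^1\partial_s^2\Lambda(s+yt,\lambda)\,dy=\beta\chi$ for all $s$ and $\lambda$.

Let $\varrho(s)=\partial_\lambda\Lambda(s,0)\in[-1,1]$. Differentiating in $\lambda$ shows that $s\mapsto\int_0^1\varrho(s+yt)\,dy$ is affine. It is bounded, hence constant. Thus $\varrho$ is constant if $t=0$, and $t$-periodic if $t>0$. In both cases $\E\varrho(s)=\E\varrho(0)$ for arbitrarily large $s$.

But $\E\varrho(s)$ is the limit of $u_N$ for $\theta'=(\beta,h+s/\sqrt N)$. By Theorem \ref{field}(c) and a diagonal argument, it tends to $q_0(\theta)$ as $s\to\infty$. In the RSB phase $\E\varrho(0)=\int q\,d\mu_\theta>q_0(\theta)$, a contradiction.
\end{proof}

\section{The Model in a Uniform Field}

In this section $\eta_i\equiv1$, and we prove Theorem \ref{uniform}. The law of the disorder is no longer gauge invariant. We use instead a reflection of one row of $J$, which again detects a change of $m/h$.

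\paragraph{The limiting magnetization.}
For a probability measure $\mu$ on $[0,1]$, let $\Phi=\Phi_\mu$ solve
\begin{equation}\label{PDE}
\partial_q\Phi=-\tfrac12\big(\Phi_{yy}+\mu([0,q])\Phi_y^2\big),\qquad\Phi(1,y)=\log2\cosh\beta y .
\end{equation}
Its derivatives in $y$ are bounded \cite{AC,JT}. For either kind of field, the mean log-partition function divided by $N$ tends to the minimum of the Parisi functional \cite{T,P}
\[
\mathcal P_\theta(\mu)=\E\Phi_\mu(0,h\eta_1)-\frac{\beta^2}2\int_0^1q\,\mu([0,q])\,dq .
\]
In the uniform case, this minimum is convex in $h$ and is touched from above by a smooth function at each point. It is therefore differentiable, with derivative $\beta m(h)=\Phi_y(0,h)>0$ at the minimizer. By convexity and Gaussian concentration, $|m_J(h)-m(h)|\ge\kappa$ has exponentially small probability for each $\kappa>0$.

The function $v=\Phi_{yyy}$ solves
\[
\partial_qv+\tfrac12v_{yy}+\mu([0,q])(\Phi_yv_y+3\Phi_{yy}v)=0 .
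\]
It vanishes at $y=0$, and $v(1,y)<0$ for $y>0$. The Feynman--Kac formula, with killing at $0$, gives $v(0,y)<0$ for $y>0$. Hence $\Phi_y(0,h)/h$ is strictly decreasing, and each $\mathcal P_\theta(\mu)$ is strictly concave in $h^2$. So is their minimum, since it is attained. Thus $m(h)/h$ is strictly decreasing, as the theorem asserts.

\paragraph{The reflection.}
Let $h\in[h_1,h_2]$, $\delta=\delta_N$, $h'=h+\delta$ and $n=\lfloor N/2\rfloor$. Let $\hat m$ and $\hat R$ denote the magnetization per site and the overlap computed on the sites $j\le n$. The sites are exchangeable under $\nu$. So magnetizations and overlaps on either half of the sites differ from the full ones by $O(N^{-1/2})$ in $L^2$. Put
\[
\omega(h)=N^{-1/2}\big(1+\E\,\partial_hm_J(h)+\E\,\partial_hm_J(h')\big)^{1/2}.
\]
Since $|m_J|\le1$, we have $\int_{h_1}^{h_2}\omega\,dh\le CN^{-1/2}$. In $L^2$, $\hat m(\s^a)=m_J(h)+O(\omega)$ and $\hat m(\tau^a)=m_J(h')+O(\omega)$.

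Let $m_*=m(h_1)/2$ and define
\[
\rho=\frac h{\max(\hat m(\s^1),m_*)},\qquad d(\s)=\rho\hat m(\s)-h,\qquad d'(\tau)=\rho\hat m(\tau)-h',
\]
\[
\bar d=\frac{h\,m_J(h')}{\max(m_J(h),m_*)}-h' .
\]
Outside an exponentially unlikely event, $m_J(h)\ge m_J(h_1)\ge m_*$. Hence, for every $a$,
\begin{equation}\label{dsmall}
\|d(\s^a)\|_2+\|d'(\tau^a)-\bar d\|_2\le C\omega .
\end{equation}

For $i>n$, let $\mathcal T_i$ flip $\s_i^1$ and $\tau^1_i$, and replace $J_{ij}$ by $-J_{ij}-(2\rho/n)\mathbf 1\{j\le n\}$. This involution fixes $\rho$ and has unit Jacobian. It multiplies the Gaussian density of $J$ and the two Gibbs weights by
\[
L_i=\exp\Big(-\frac{2N\rho}n\Big(\rho+\sum_{j\le n}J_{ij}\Big)\Big),\quad
Q_i=\frac{e^{2\beta d(\s^1)\s^1_i}}{\av{e^{2\beta d(\s)\s_i}}},\quad
Q_i'=\frac{e^{2\beta d'(\tau^1)\tau^1_i}}{\av{e^{2\beta d'(\tau)\tau_i}}'} .
\]
In the denominators $\rho$ is held fixed. Note that $L_i\circ\mathcal T_i=1/L_i$. Put $\xi_i=\s_i^1(1+L_i)$. For any $\mathcal T_i$-invariant $f$, changing variables in $\nu(f\s_i^1L_i)$ gives
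\begin{equation}\label{refl}
\nu(f\xi_i)=\nu\big(f\s_i^1(1-Q_iQ_i')\big).
\end{equation}
If $f$ does not involve $\tau^1$, the factor $Q_i'$ may be omitted.

Let $\bar\xi$ be the average of $\xi_i$ over $i>n$. For distinct $i,j>n$, the variable $\xi_j$ is $\mathcal T_i$-invariant. Moreover $\nu\xi_i^2\le C$ and $|1-Q_i|\le C(|d(\s^1)|+\av{|d|})$. Summing (\ref{refl}) with $f=\xi_j$ gives $\nu\bar\xi^2\le C/N+C\omega\|\bar\xi\|_2$. Hence $\|\bar\xi\|_2\le C\omega$.

\paragraph{The cross overlap.}
Fix $\kappa\in(0,1/2)$. Let $0\le\varphi\le1$ be Lipschitz, supported in $[-2,0]$ and equal to $1$ on $[-1,-\kappa]$. Write $d_1=d'(\tau^1)$ and take $f=\hat R(\s^1,\tau^1)\varphi(d_1/\delta)$, which is invariant under every $\mathcal T_i$. By (\ref{dsmall}),
\[
Q_iQ_i'=1+2\beta d_1(\tau_i^1-\av{\tau_i}')+O(d_1^2),
\]
up to an error $O(\omega)$ in $L^1$. Averaging (\ref{refl}) over $i>n$ gives
\[
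\nu\Big(d_1\varphi(d_1/\delta)\,R(\s^1,\tau^1)\big(R(\s^1,\tau^1)-R(\s^1,\tau^2)\big)\Big)=O(\omega+\delta^2).
\]
The function $y\mapsto y\varphi(y/\delta)$ has constant sign and is Lipschitz uniformly in $\delta$. By (\ref{dsmall}) we may replace $d_1$ by $\bar d$, which depends on the disorder only. Therefore
\[
\E\Big[\mathbf 1\{-\delta\le\bar d\le-\kappa\delta\}\,\av{\Var_\tau R(\s,\tau)}\Big]\le C_\kappa\Big(\frac\omega\delta+\delta\Big).
\]

From now on we work on the event $m_J(h_1)\ge m_*$. Since $m_J$ is increasing, $\bar d\ge-\delta$. Exchanging the two systems replaces $\bar d$ by $-\bar d\,m_J(h)/m_J(h')$, which lies in $[\kappa m_*\delta,\delta]$ when $\bar d\le-\kappa\delta$. With a cutoff supported in $[0,2]$, the same argument bounds $\av{\Var_\s R}'$. By the Efron--Stein inequality, $V_J$ is at most the sum of the two partial variances. Hence
\[
\int_{h_1}^{h_2}\mathbf 1\{\bar d\le-\kappa\delta\}\,V_J(h)\,dh\to0\quad\text{in probability}.
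\]

Where $\bar d>-\kappa\delta$, we have $\log(m_J(h')/m_J(h))\ge(1-2\kappa)\delta/h$ for large $N$. Elsewhere this logarithm is nonnegative. Integrating over $h$,
\[
(1-2\kappa)\int_{h_1}^{h_2}\mathbf 1\{\bar d>-\kappa\delta\}\,\frac{dh}h\le\log\frac{m_J(h_2+\delta)}{m_J(h_1)} .
\]
The right side tends to $\log(m(h_2)/m(h_1))$ in probability. Taking $\kappa$ small proves Theorem \ref{uniform}. \qed

\section{Discussion}

In a nonzero Gaussian field, the two regimes distinguished in \cite{RY} are the ends of a single one, governed by $N\delta^2$. In the RSB phase the Gibbs measure is unchanged below the scale $N^{-1/2}$, and at that scale the response depends on the sample. Above it the response is self-averaging, and for small $\delta$ the old and new states have the smallest overlap allowed by the Parisi measure.

By Theorem \ref{field}(a) and Markov's inequality, when $N\delta^2$ is large, holding the cross overlap a fixed distance away from its mean costs a free energy of at least $cN\delta^2$ in most samples. This is the order of the gap predicted in \cite{RY} from the zero-complexity curve. Our statements concern the Gibbs measure; we have not constructed that curve.

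Three questions remain. Our estimates degenerate as $h\to0$, since the mechanism needs a magnetization. For a change of temperature at fixed $h$, Theorem \ref{general}(a) applies, but we have no lower bound on $|\partial_\beta\alpha|$. In a uniform field, one would like an analogue of Lemma \ref{mono}, in order to remove the exceptional fields in Theorem \ref{uniform}.

\section*{Appendix A}

We prove Proposition \ref{GG}. Aronow and Lopatto \cite{AL} obtained the unconditioned identities in a deterministic field, also by integrating exponentials of local fields by parts. We use sites with a very large applied field. At such a site it is rare for a replica $\s^b$ to oppose the field, and much rarer for two replicas to do so. When $\s^b$ opposes it, the local field of $\s^a$ is shifted by $-2\beta R(\s^a,\s^b)$. This makes every Fourier mode of the overlap accessible to Lemma \ref{sep}.

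\paragraph{Sites with a large field.}
Fix $t\ge1$. Let $\psi\ge0$ be smooth, even and supported in $\{t\le|y|\le t+1\}$, with $\E\psi(\eta_1)=1$. For configurations $\rho,\rho'$ put
\[
s_i=\operatorname{sign}\eta_i,\qquad o_i(\rho)=1-s_i\rho_i,\qquad B(\rho,\rho')=\frac1N\sum_i\psi(\eta_i)o_i(\rho)o_i(\rho').
\]
Let $\bar U=\nu(\psi(\eta_1)o_1(\s^1))$, $B_0=\nu B(\s^1,\s^2)$ and $B_0'=\nu B(\tau^1,\tau^2)$. By (\ref{cavity}), with constants independent of $t$,
\[
\bar U\ge ce^{-2\beta ht},\qquad B_0\le Ce^{-4\beta ht},\qquad B_0'\le Ce^{-4\beta'h't}.
\]
We claim that for any replica $\rho$ other than $\s^b$, from either system,
\begin{equation}\label{rare}
\tn B(\s^b,\rho)\le Ce^{-ct}\bar U+o(1).
\end{equation}

The vector $w_i=s_i\psi(\eta_i)o_i(\s^b)$ is local, and $B(\s^b,\cdot)=R(w,s)-R(w,\cdot)$. Also $\tn B(\s^b,\s^b)=2\bar U+o(1)$ by Lemma \ref{conc}. So Lemma \ref{sep} with $f=1$ gives, for $b\le n$,
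\[
n\,\tn B(\s^b,\s^{n+1})=B_0+\sum_{a\le n,\,a\ne b}\tn B(\s^b,\s^a)+o(1).
\]
By induction on $n$, $\tn B(\s^a,\s^b)=B_0+o(1)$ for all $a\ne b$. Likewise $\tn B(\tau^a,\tau^b)=B_0'+o(1)$.

For mixed pairs, the other half of Lemma \ref{sep} lets us replace $\tau^1$ by $\tau^2$, and $\s^1$ by $\s^2$, at a cost $o(1)$. Under $\tn$, the replicas with index at least $2$ are independent given the disorder. The Cauchy--Schwarz inequality then gives
\[
\tn B(\s^2,\tau^2)\le\big(\tn B(\s^2,\s^3)\,\tn B(\tau^2,\tau^3)\big)^{1/2}=\sqrt{B_0B_0'}+o(1).
\]
This proves (\ref{rare}).

\paragraph{Fourier modes.}
Write $X\approx X'$ if $|X-X'|\le Ce^{-ct}\bar U+o(1)$, uniformly over $|f|\le1$ and over $k$ in a bounded set, with $C$ independent of $t$. For $a,b\le n$, possibly equal, let $R_{ab}=R(\s^a,\s^b)$ and
\[
v_i=s_i\psi(\eta_i)\,o_i(\s^b)\,e^{\ii ks_i(J\s^a)_i},\qquad U_k=U_k(\s^a,\s^b)=R(v,s).
\]
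Then $\partial_kU_k=\ii R(v,J\s^a)$ and $R(v,\s^b)=-U_k$. For every other replica $\rho$ we have $|R(v,\rho)-U_k|\le B(\s^b,\rho)$.

Apply (\ref{ibpJ}) to $v$ and $f\mathbf 1_{\mathcal E}\s^a$. The derivative term contributes $\ii k(1-1/N)U_k$. By hypothesis, $D'R(\s^a,\cdot)\to0$ in probability. Using (\ref{rare}), we find
\[
\tn\big(fR(v,J\s^a)\big)\approx\tn\Big(fU_k\big(\ii k+\beta DR(\s^a,\cdot)-2\beta R_{ab}\big)\Big).
\]
Next apply (\ref{ibpF}) to $f\mathbf 1_{\mathcal E}U_k\s^a$. The derivative term is $O(1/N)$, and $R(\eta,\s^a)$ may be replaced by $h\alpha$. Thus
\[
\beta\,\tn\big(fU_kDR(\s^a,\cdot)\big)=\alpha\,\tn(fU_k)+o(1).
\]
Together these give $\tn(f\partial_kU_k)\approx\tn\big(fU_k(-k+\ii\alpha-2\ii\beta R_{ab})\big)$. Since $f$ is arbitrary,
\[
\frac d{dk}\Big[e^{k^2/2-\ii k\alpha}\,\tn\big(fe^{2\ii k\beta R_{ab}}U_k\big)\Big]\approx0 .
\]
At $k=0$, $U_0$ is an observable with mean $\bar U$. Integrate from $0$ to $k$, and then replace $f$ by $fe^{-2\ii k\beta R_{ab}}$. The result is
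\begin{equation}\label{fourier}
\bar U\,\tn\big(fe^{-2\ii k\beta R_{ab}}\big)\approx e^{k^2/2-\ii k\alpha}\,\tn\big(fU_k(\s^a,\s^b)\big).
\end{equation}
This also holds for $b=n+1$, because the list of replicas can be enlarged.

Now $U_k(\s^a,\cdot)=R(w,s)-R(w,\cdot)$ for the local vector $w_i=s_i\psi(\eta_i)e^{\ii ks_i(J\s^a)_i}$. By (\ref{fourier}) and Lemma \ref{sep},
\begin{equation}\label{Gamma}
\tn\big(fDe^{-2\ii k\beta R(\s^a,\cdot)}\big)=\Gamma_N\,\tn f+O(e^{-ct})+o(1),\qquad\Gamma_N=-e^{k^2/2-\ii k\alpha}\frac{c_w}{\bar U}.
\end{equation}

For a single unconditioned system, (\ref{rare}) is immediate, and (\ref{fourier}) follows as above. In that case (\ref{Gamma}) holds with $n=1$ and $f=1$, by the definition of $c_w$.

\paragraph{The constant.}
Add to $H$ the term $\gamma\sum_{p\ge3}2^{-p}H_p$, where $0<\gamma\le1$ and the $H_p$ are independent $p$-spin Hamiltonians with covariance $NR^p$. This is a gauge-invariant linear function of finitely many further Gaussians. Lemma \ref{conc} remains true, with $\gamma$ as an extra parameter, and so do (\ref{ibpF}) and (\ref{ibpJ}). The estimate (\ref{cavity}) holds with $z_1$ replaced by the full cavity field. Hence the single unconditioned system with parameters $(\theta_\infty,\gamma)$ satisfies (\ref{Gamma}) for $n=1$ and $f=1$, with a constant $\Gamma_N^\gamma$.

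All mixture coefficients of this model are nonzero. By the differentiability of the Parisi formula \cite[section 3.7]{P}, its overlap law tends to its Parisi measure. As $\gamma\to0$, that measure tends to $\mu_{\theta_\infty}$, by continuity of the Parisi functional and uniqueness of the minimizer \cite{AC}.

By (\ref{alpha}) and (\ref{cw}), $h\alpha$, $\beta hc_w$ and $\bar U$ are means of observables. So Lemma \ref{conc} gives $|\Gamma_N-\Gamma_N^\gamma|\le C_t(\gamma+|\theta-\theta_\infty|)$. Let $N\to\infty$, then $\gamma\to0$, then $t\to\infty$. We obtain (\ref{GGeq}) for $\phi(q)=e^{-2\ii k\beta_\infty q}$ and all real $k$, and hence for every continuous $\phi$. The same comparison for the single unconditioned system gives the last assertion of the proposition. \qed

\section*{Appendix B}

We prove Proposition \ref{small}, following \cite{C14}. It suffices to find a gap between the constrained and unconstrained free energies at the limiting parameters. Both are Lipschitz in the parameters, and Gaussian concentration turns a gap into an exponential bound. We therefore drop the index $\infty$, and write $q_0=q_0(\theta)$ and $q_0'=q_0(\theta')$.

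Let $\mathsf m_\theta(y)=\beta^{-1}\Phi_y(q_0,y)$, where $\Phi$ solves (\ref{PDE}) with $\mu=\mu_\theta$. This function is bounded and strictly increasing. For $|r|\le r_0$, let $(Y,Y')$ be centred Gaussian with variances $h^2+q_0$ and $h'^2+q_0'$, and covariance $hh'+r$. The optimality conditions for the Parisi measure at the point $q_0$ of its support \cite{T,C14} read
\begin{equation}\label{opt}
\E\,\mathsf m_\theta(Y)^2=q_0,\qquad\E\,(\partial_y\mathsf m_\theta(Y))^2\le1 .
\end{equation}
In particular $q_0>0$. If $\mu_\theta$ is a point mass, then $\mathsf m_\theta(y)=\tanh\beta y$, and the second condition fails for large $\beta$. This shows that the RSB phase contains all large $\beta$ for each $h$.

Put $\Upsilon(r)=\E\,\mathsf m_\theta(Y)\mathsf m_{\theta'}(Y')$. By (\ref{opt}), $|\Upsilon|\le r_0$. For $|r|<r_0$,
\[
\frac{d\Upsilon}{dr}=\E\,\partial_y\mathsf m_\theta(Y)\,\partial_y\mathsf m_{\theta'}(Y')<1 .
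\]
The inequality is strict because $(Y,Y')$ is nondegenerate and the two derivatives are not constant. So $\Upsilon$ has exactly one fixed point $u$ in $[-r_0,r_0]$. When $\theta=\theta'$, it is $q_0$.

Fix $r\ne u$. Approximate $\mu_\theta$ and $\mu_{\theta'}$ by the uniform measures $\mu^k$ and $\mu'^k$ on points $q_0\le\dots\le q_{k-1}$ and $q_0'\le\dots\le q'_{k-1}$. Take one Ruelle cascade $(v_\ell)$ with parameters $1/k,\dots,(k-1)/k$. On its leaves take two independent Gaussian fields $y_\ell$ and $y'_\ell$, with covariances $q_{\ell\wedge\ell'}-q_0$ and $q'_{\ell\wedge\ell'}-q'_0$. Define
\[
\Psi(\lambda)=\E\log\sum_\ell v_\ell\sum_{s,s'=\pm1}e^{\beta s(Y+y_\ell)+\beta's'(Y'+y'_\ell)+\lambda ss'} .
\]

Apply Guerra's interpolation \cite{G,P} to the pairs with $|R(\s,\tau)-r|\le\kappa$, using the matrix order parameter
\[
\mathsf Q_j=\begin{pmatrix}q_j&r\\ r&q'_j\end{pmatrix}.
\]
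Write $(\beta_1,\beta_2)=(\beta,\beta')$, and let $\mathsf R$ be the $2\times2$ matrix of overlaps between two pairs. Up to a constant, the covariances at the two ends of the interpolation differ by
\[
\frac N2\sum_{a,b=1}^2\beta_a\beta_b\big(\mathsf R^{ab}-\mathsf Q^{ab}_{\ell\wedge\ell'}\big)^2\ge0 .
\]
When the two pairs coincide, the terms with $a\ne b$ add up to at most $N\beta\beta'\kappa^2$. Removing the constraint with a multiplier $\lambda$, we find that the constrained mean log-partition function, divided by $N$, is at most
\[
\mathcal P_\theta(\mu^k)+\mathcal P_{\theta'}(\mu'^k)+\Psi(\lambda)-\Psi(0)-\lambda r+|\lambda|\kappa+\tfrac12\beta\beta'\kappa^2+o(1).
\]

The second derivative of $\Psi$ is an averaged variance of $ss'$, so it is at most $1$. At $\lambda=0$ the cascade recursion factorizes over the two systems, because $y$ and $y'$ are independent. Hence the first derivative of $\Psi$ at $0$ tends to $\Upsilon(r)$ as $k\to\infty$. Choosing $\lambda=r-\Upsilon(r)$ gives the bound
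\[
\mathcal P_\theta(\mu_\theta)+\mathcal P_{\theta'}(\mu_{\theta'})-\tfrac12(\Upsilon(r)-r)^2+O(\kappa).
\]
For small $\kappa$ this is the required gap. \qed

\end{document}
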